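# Short Arrangement Paths with Few Violated Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program with $n$ constraints in general position in $\mathbb{R}^d$ defines a hyperplane arrangement whose graph has polynomial diameter. For the graph of the feasible polytope the known bounds are quasi-polynomial, with an exponent of order $\log d$. We ask how far a short path in the arrangement has to stray from the polytope.

We show that for every fixed $\varepsilon>0$ and every generic objective with a finite optimum, each feasible vertex is joined to the optimum by $d^{O(\log\log d)}$ improving pivots that never violate more than $\varepsilon n$ constraints. The bound is $d^{o(\log d)}$ whenever $\varepsilon=d^{-o(1)}$. Such a bound for $\varepsilon=d^{-\gamma}$, with $\gamma>0$ fixed, would improve the Kalai–Kleitman bound itself. We also obtain paths of polynomial length that return to the polytope at least once every $\lceil n/2^{\sqrt{\log n}}\rceil$ pivots.

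Both results rest on a scale-free form of the Kalai–Kleitman theorem: for $r\ge2$, the optimum can be reached by $r^{O(\log r)}$ optimizations over faces of dimension at most $\lceil n/r\rceil$. We prove that these paths exist and do not give a pivot rule that finds them.

## 1 Introduction

**Background.** The simplex method follows edges of the feasible polytope, so the diameter of the polytope's graph limits what any pivot rule can achieve. Kalai and Kleitman [10] bounded this diameter by $n^{\log d+2}$, where $n$ is the number of constraints, $d$ is the dimension, and logarithms are binary. Their bound has been refined by Todd [18], Sukegawa [17], and Liu, Ge and Ye [13], and Santos [16] refuted the bound $n-d$ conjectured by Hirsch. The polynomial Hirsch conjecture remains open. To our knowledge, not even a bound of the form $n^{o(\log n)}$ is known.

Koltun [12] proposed to walk instead on the graph of the arrangement of the constraint hyperplanes. This graph contains the graph of the polytope, and he showed that its diameter is $O(dn)$. His paths ignore the directions of the inequalities. Even when both endpoints are feasible, nothing keeps the intermediate vertices from violating most of the constraints.

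Thus we have a quasi-polynomial bound for paths that respect every constraint, and a quadratic bound for paths that need respect none. This paper concerns the range in between. *How much of the advantage of the arrangement graph survives if the path has to stay near the feasible polytope?*

**Paths near the polytope.** By a *pivot* we mean a straight move between two vertices on a common line of the arrangement. It exchanges one hyperplane and covers at most $n-d$ edges. We assume general position throughout, and measure nearness in two ways. Neither depends on how the constraints are scaled.

The first measure is the number of violated constraints. Our main result, Theorem 4.4, implies that any two feasible vertices are joined by
$$(dq)^{O(\log q)}\ \text{ pivots},\qquad q=\Theta\Big(\frac{\log d}{\varepsilon}\Big),$$
with at most $\varepsilon n$ constraints violated at any moment. If the second vertex is the optimum of a generic objective, every step improves that objective. The number of pivots does not depend on $n$. It is $d^{O(\log\log d)}$ for constant $\varepsilon$, and even for $\varepsilon=1/\mathrm{polylog}\,d$. So permission to violate a vanishing fraction of the constraints lowers the exponent from $\log d$ to $\log\log d$.

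More generally, the exponent is $o(\log d)$ whenever $\varepsilon=d^{-o(1)}$. This is as far as one can go without progress on polytopes. By Observation 4.6, an exponent $o(\log d)$ for $\varepsilon=d^{-\gamma}$, with any fixed $\gamma>0$, would bound the diameter of all polytopes with $m$ facets by $m^{o(\log m)}$. We do not know whether a polynomial bound holds for constant $\varepsilon$.

The second measure is the number of pivots between successive visits to the polytope. Here we do obtain polynomial bounds (Theorem 4.2). With excursions of at most $\lceil\varepsilon n\rceil$ pivots there is a path of $O_\varepsilon(n^2)$ edges. With excursions of at most $\lceil n/2^{\sqrt{\log n}}\rceil$ pivots there is one of $n^{4+o(1)}$ edges. These statements say something new when $d$ exceeds the permitted excursion length, as it does when $n=2d$.

Both results come from a theorem about polyhedra alone (Theorem 3.1). Suppose that one move takes us to the best vertex of any face of dimension at most $J$ through the current vertex. We show that the optimum can be reached in a number of moves that is quasi-polynomial in the *ratio* $n/J$, however large $n$ and $d$ are.

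This theorem cannot usefully be iterated as it stands, because a face of small dimension may still have nearly $n$ facets. Violations remove the obstacle. In each face we replace the constraints by a small sample, which restores the ratio between the number of constraints and the dimension.

**Historical precedents.** The outline of the proof of Theorem 3.1 is that of Kalai and Kleitman [10], in the monotone form given by Kalai [9]: reach many facets, optimize over the best of them, and observe that none of them is needed again. We carry this out with blocks of facets, using a separation lemma that tolerates a controlled number of exceptions.

The idea of passing through vertices that share many facets goes back to Kalai's early work on the diameter [8]. Among sufficiently many $d$-subsets of an $n$-set, two have a large intersection. Iterating this observation already gives chains of $r^{O(r)}$ faces, where $r=n/J$. Our application has $r$ polylogarithmic in $d$ and needs the much smaller bound $r^{O(\log r)}$.

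Replacing the constraints by a sample is the idea behind Clarkson's algorithms [3], and we use it through the $\varepsilon$-net theorem [2, 6]. A single net, combined with [10], gives $d^{O(\log d)}$ pivots for constant $\varepsilon$. Matoušek [14] studied optimization with few violated constraints, with running time in fixed dimension as the goal.

Short pivot sequences with no feasibility requirement were found by Fukuda, Lüthi and Namiki [5]; see also [4]. Two recent papers relax the problem in other directions. Natura [15] proves a polynomial bound for circuit walks, which stay feasible but may cross the interior of the polytope. Bach et al. [1] analyze the simplex method with perturbed bounds and a tolerance on the *size* of the violations, under scaling assumptions. Our paths consist of vertices and edges of the given, unperturbed arrangement.

Finally, Hazan and Megiddo [7] identified Koltun's arrangement method with the classical Phase One method. That equivalence concerns the objective function used in [12], which plays no role here.

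**Organization of this paper.** Section 2 fixes terminology and states two tools. Section 3 proves the theorem on faces. Section 4 turns it into paths in the arrangement graph and shows the limits of the approach. Open problems are listed in Section 5.

## 2 Preliminaries

### 2.1 On Arrangements, Polyhedra, and Pivots

We consider constraints $\mathbf a_i\cdot\mathbf x\le b_i$, for $1\le i\le n$, in $\mathbb R^d$, with $n>d\ge2$. The feasible polyhedron is $F$, the arrangement of the bounding hyperplanes is $\mathcal A$, and the graph formed by its vertices and bounded edges is $\mathcal G(\mathcal A)$. *General position* means that every $d$ of the hyperplanes meet in exactly one point and no $d+1$ have a common point. A *flat* is a nonempty intersection of some of the hyperplanes, or $\mathbb R^d$ itself.

A *pivot* is the segment between two distinct vertices on a common one-dimensional flat. Pivots are the edges of the hyperplane interchange graph of [12]. A path of $p$ pivots traverses at most $p(n-d)$ edges of $\mathcal G(\mathcal A)$.

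An objective $\mathbf c$ is *generic* if it takes distinct values on the vertices of $\mathcal A$. It is then nonconstant on every one-dimensional flat. All objectives below are generic and are maximized. A path is *monotone* if $\mathbf c$ increases strictly along it.

Let $E$ be a flat of dimension $D$. For a vertex $v\in E$, let $B(v)$ be the set of the $D$ constraints that are tight at $v$ and whose hyperplanes do not contain $E$. The flat will be clear from the context.

A *polyhedron in $E$* is the set $Q$ of points of $E$ that satisfy a chosen set of constraints whose hyperplanes do not contain $E$. We always require that $Q$ has a vertex and that $\mathbf c$ is bounded above on $Q$. By general position $Q$ is simple. Thus for a vertex $v$ of $Q$ and a set $S\subseteq B(v)$, the face $Q_S$ on which the constraints in $S$ are tight has dimension $D-|S|$. We write $\mathrm{top}(S)$ for the best vertex of $Q_S$.

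For an integer $J\ge1$, a *$J$-move* leads from a vertex $v$ to $\mathrm{top}(S')$, where $S'\subseteq B(v)$ and $\dim Q_{S'}\le J$. It is a move *in $Q_S$* if $S\subseteq S'$. A move never decreases the objective. Every vertex of $Q_S$ other than $\mathrm{top}(S)$ has a strictly improving $J$-move in $Q_S$, namely along an improving edge.

### 2.2 Two Tools

The first tool is the $\varepsilon$-net theorem [2, 6]. We apply it to the system whose ground set is a set of constraints in $\mathbb R^D$, and whose ranges are the sets of constraints violated by a point. This system has VC-dimension at most $D+1$.

**Theorem 2.1** ([2, 6]). *There is an absolute constant $C>0$ with the following property. Let $W$ be a finite set of linear inequalities in $\mathbb R^D$, $D\ge1$, and let $q\ge2$. Then there is $R\subseteq W$ with $|R|\le CDq\log q$, such that every point satisfying $R$ violates at most $|W|/q$ members of $W$.*

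The second tool says that two families with small cross-intersections have nearly disjoint supports.

**Lemma 2.2.** *Let $t,m>0$, and let $U$ be a set of at most $m$ elements. Let $\mathcal X$ and $\mathcal Y$ be families of sets with $|X\cap Y\cap U|\le t$ for all $X\in\mathcal X$ and $Y\in\mathcal Y$. Then there is a partition $U=U_1\cup U_2$ such that*
$$|X\cap U_2|\le\sqrt{tm}\quad\text{for all }X\in\mathcal X,\qquad |Y\cap U_1|\le\sqrt{tm}\quad\text{for all }Y\in\mathcal Y.$$

*Proof.* Start with $U_1=\emptyset$. As long as some $X\in\mathcal X$ has more than $\sqrt{tm}$ elements in $U\setminus U_1$, add $X\cap U$ to $U_1$. When this stops, put $U_2=U\setminus U_1$. The first inequality holds by construction. At most $m/\sqrt{tm}$ sets were added, and each contains at most $t$ elements of a given $Y\in\mathcal Y$. This gives the second inequality. □

## 3 Walking through Faces

For real $r\ge1$ define
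$$\Gamma(r):=(13r)^{2\log r+4}.$$

**Theorem 3.1.** *Let $J\ge1$ be an integer and let $r\ge1$. Let $Q$ be a polyhedron in a flat, as in Section 2.1, defined by at most $rJ$ constraints. From every vertex of $Q$, the best vertex can be reached in at most $\Gamma(r)$ $J$-moves.*

The proof maintains a set $S$ of constraints that are kept tight. It also maintains a set $U$ that contains, with few exceptions, the other tight constraints of each vertex within reach. We alternate between transferring a block of constraints from $U$ to $S$, and halving $U$ at the price of a few more exceptions.

*Proof.* All moves in this proof are $J$-moves. Put
$$t:=\frac{J}{49r},\qquad s^*:=\lceil\log 2r\rceil,\qquad m_s:=\frac{rJ}{2^s}\quad(0\le s\le s^*).$$
Let $e_0:=0$ and $e_{s+1}:=e_s+\sqrt{tm_s}$. Since $\sqrt{tm_s}=2^{-s/2}J/7$ and $\sum_{s\ge0}2^{-s/2}<7/2$, we have
$$e_{s^*}<J/2,\qquad m_{s^*}\le J/2,\qquad m_s>J/2>t\quad\text{for }s<s^*. \tag{1}$$
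Let $p:=\lfloor49r^2\rfloor+1$, so that $pt>rJ$. Define $h_{s^*}:=1$ and $h_s:=p(2h_{s+1}+1)$ for $s<s^*$.

Consider a triple $(v,S,U)$, where $v$ is a vertex of $Q$, $S\subseteq B(v)$, and $U$ is a set of constraints disjoint from $S$. We call it *$s$-confined for $h$ moves* if $|U|\le m_s$ and
$$|B(x)\setminus(S\cup U)|\le e_s$$
for every vertex $x$ that can be reached from $v$ by at most $h$ moves in $Q_S$. We prove the following statement by downward induction on $s$.

> $(\mathrm A_s)$ If $(v,S,U)$ is $s$-confined for $h_s$ moves, then $\mathrm{top}(S)$ can be reached from $v$ by at most $h_s$ moves in $Q_S$.

This suffices. If $U$ is the set of all constraints defining $Q$, then $(v,\emptyset,U)$ is $0$-confined for any number of moves, and
$$h_0\le(3p)^{s^*}\le(150r^2)^{\log r+2}\le\Gamma(r).$$

For $s=s^*$, apply confinement to $x=v$. By (1),
$$\dim Q_S=|B(v)\setminus S|\le m_{s^*}+e_{s^*}\le J,$$
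so a single move reaches $\mathrm{top}(S)$.

Now let $s<s^*$, assume $(\mathrm A_{s+1})$, and write $g:=h_{s+1}$. We prove the following by induction on $i\ge0$.

> $(\mathrm B_i)$ If $(v,S,U)$ is $s$-confined for $i(2g+1)$ moves and $|U|<it$, then $\mathrm{top}(S)$ can be reached from $v$ by at most $i(2g+1)$ moves in $Q_S$.

Since $pt>m_s$, statement $(\mathrm B_p)$ gives $(\mathrm A_s)$. Statement $(\mathrm B_0)$ is vacuous. So let $i\ge1$, let $(v,S,U)$ satisfy the hypothesis of $(\mathrm B_i)$, and put
$$\mathcal X:=\{B(x): x\text{ can be reached from }v\text{ by at most }g\text{ moves in }Q_S\}.$$
Call $\mathcal X$ *narrow* if there is $U'\subseteq U$ with $|U'|\le m_s/2$, such that every member of $\mathcal X$ has at most $\sqrt{tm_s}$ elements in $U\setminus U'$. In that case $(v,S,U')$ is $(s+1)$-confined for $g$ moves, and $(\mathrm A_{s+1})$ finishes the argument. Assume from now on that $\mathcal X$ is not narrow. We reach $\mathrm{top}(S)$ in three stages.

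*Reaching a block.* The choice $U'=\emptyset$ fails, so some member of $\mathcal X$ has more than $\sqrt{tm_s}>t$ elements in $U$. Hence there are pairs $(x,R)$ in which $x$ can be reached from $v$ by at most $g$ moves in $Q_S$, and
$$R\subseteq B(x)\cap U,\qquad |R|>t.$$
Among all such pairs choose one for which $w:=\mathrm{top}(S\cup R)$ is best. Move from $v$ to $x$.

*Optimizing with the block tight.* Moves in $Q_{S\cup R}$ are also moves in $Q_S$. Therefore $(x,S\cup R,U\setminus R)$ is $s$-confined for $(i-1)(2g+1)$ moves. Moreover $|U\setminus R|<(i-1)t$. By $(\mathrm B_{i-1})$ we reach $w$ in at most $(i-1)(2g+1)$ further moves. If $w=\mathrm{top}(S)$ we are done. Otherwise we make one more move in $Q_S$, to a vertex $w'$ that is strictly better than $w$.

*Finishing with half of $U$.* Put
$$\mathcal Y:=\{B(y): y\text{ is a vertex of }Q_S\text{ strictly better than }w\}.$$
Let $X=B(x')\in\mathcal X$ and $Y=B(y)\in\mathcal Y$, and put $R':=X\cap Y\cap U$. The face $Q_{S\cup R'}$ contains $y$, so its best vertex is strictly better than $w$. If $|R'|>t$, the pair $(x',R')$ would contradict the choice of $(x,R)$. Thus $|X\cap Y\cap U|\le t$.

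Let $U=U_1\cup U_2$ be the partition given by Lemma 2.2 with $m=m_s$. Since $\mathcal X$ is not narrow, $|U_1|>m_s/2$, and so $|U_2|\le m_{s+1}$.

Consider a vertex $y$ that can be reached from $w'$ by at most $g$ moves in $Q_S$. It can be reached from $v$ by at most
$$g+(i-1)(2g+1)+1+g=i(2g+1) \tag{2}$$
moves in $Q_S$, so $|B(y)\setminus(S\cup U)|\le e_s$. It is also strictly better than $w$, so $|B(y)\cap U_1|\le\sqrt{tm_s}$. Together these give $|B(y)\setminus(S\cup U_2)|\le e_{s+1}$.

Hence $(w',S,U_2)$ is $(s+1)$-confined for $g$ moves, and $(\mathrm A_{s+1})$ takes us to $\mathrm{top}(S)$ in at most $g$ moves. The total is bounded by (2). This proves $(\mathrm B_i)$ and the theorem. □

The proof applies unchanged to any simple pointed polyhedron, with an objective that is bounded above and takes distinct values on the vertices. Some growth in $r$ is necessary: opposite vertices of the $d$-cube are $\lceil d/J\rceil$ moves apart. A bound polynomial in $r$ would, for $J=1$, prove the polynomial Hirsch conjecture.

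## 4 Paths in Graphs of Arrangements

### 4.1 Preliminaries

We now replace moves by paths. Let $E$ be a flat and let $u,w\in E$ be vertices of $\mathcal A$. We call $(E,u,w)$ *admissible* if

1. $u$ satisfies the constraints in $B(w)$, and $w$ satisfies those in $B(u)$;
2. $w$ maximizes $\mathbf c$ over the cone in $E$ defined by $B(w)$.

Suppose that $u$ is a vertex of a face of some polyhedron $Q$, that $w$ is the best vertex of this face, and that $E$ is the affine hull of the face. Then $(E,u,w)$ is admissible, because the cone in condition 2 is the tangent cone of the face at $w$. In particular, every $J$-move yields an admissible triple with $\dim E\le J$.

The next lemma is a monotone form of the argument for the diameter in [12]; compare also [5].

**Lemma 4.1.** *If $(E,u,w)$ is admissible, there is a monotone path in $E$ from $u$ to $w$ with at most $\dim E$ pivots.*

*Proof.* Let $K$ be the cone in $E$ defined by $B(w)$, so that $u\in K$. Let $x\ne w$ be any vertex of $\mathcal A$ in $K$. Releasing a constraint in $B(x)\setminus B(w)$ gives a line in $E$ through $x$, on which the constraints in $B(x)\cap B(w)$ remain tight. Follow this line in the improving direction.

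Since $\mathbf c$ is bounded above on $K$, the ray leaves $K$. Its last point $x'$ in $K$ lies on a hyperplane from $B(w)\setminus B(x)$. These constraints are slack at $x$, so $x'\ne x$. Thus $x'$ is a better vertex in $K$, and it shares one more hyperplane with $w$. Starting from $u$, we arrive at $w$ after at most $\dim E$ such pivots. □

### 4.2 Short Excursions

**Theorem 4.2.** *Assume general position. Let $u$ be a vertex of $F$, let $w$ be the optimum over $F$ of a generic objective, and let $1\le J\le n$ be an integer. There is a monotone path from $u$ to $w$ with at most $J\,\Gamma(n/J)$ pivots, and with at most $J$ pivots between successive visits to vertices of $F$. Every vertex on the path shares at least $d-J$ hyperplanes with a vertex of $F$.*

*Proof.* Apply Theorem 3.1 to $F$, and replace each move by the path of Lemma 4.1. That path stays in a flat of dimension at most $J$ that contains a vertex of $F$. □

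Every vertex of $F$ is the optimum of some generic objective, so the theorem connects any two vertices of $F$. The path traverses at most $nJ\,\Gamma(n/J)$ edges of $\mathcal G(\mathcal A)$. This is $O_\varepsilon(n^2)$ for $J=\lceil\varepsilon n\rceil$, and $n^{4+o(1)}$ for $J=\lceil n/2^{\sqrt{\log n}}\rceil$.

### 4.3 Few Violated Constraints

A single pivot of Lemma 4.1 can violate many constraints. To prevent this we realize each move recursively, with a fresh net.

**Lemma 4.3.** *Let $q\ge2$ and $\ell\ge0$ be integers, and put $\rho:=(C+1)q^3$, with $C$ as in Theorem 2.1. Let $(E,u,w)$ be admissible, with $\dim E\le q^\ell$, and let $W$ be the set of constraints satisfied by both $u$ and $w$. Then there is a monotone path in $E$ from $u$ to $w$ with at most $\Gamma(\rho)^\ell$ pivots, no point of which violates more than $2\ell n/q$ members of $W$.*

*Proof.* We use induction on $\ell$. We may assume $u\ne w$, so that $D:=\dim E\ge1$. If $\ell=0$ then $E$ is a line. The segment from $u$ to $w$ is a single improving pivot, and by convexity all its points satisfy $W$.

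Let $\ell\ge1$. Constraints whose hyperplanes contain $E$ hold everywhere on $E$. Apply Theorem 2.1, inside $E$, to the other members of $W$, and let $R$ be the resulting net. Let $Q$ be the polyhedron in $E$ defined by
$$R\cup B(u)\cup B(w).$$
By condition 1 and the inclusion $R\subseteq W$, both $u$ and $w$ are vertices of $Q$. By condition 2, the objective is bounded above on $Q$ and $w$ is the best vertex. By the choice of $R$, every point of $Q$ violates at most $n/q$ members of $W$.

Put $J:=q^{\ell-1}$. The number of constraints defining $Q$ is at most
$$CDq\log q+2D\le(C+1)q^2D\le\rho J.$$
Theorem 3.1 gives a sequence of $J$-moves $u=u_0,u_1,\dots,u_h=w$ in $Q$ with $h\le\Gamma(\rho)$. Each move yields an admissible triple $(E_i,u_{i-1},u_i)$ with $E_i\subseteq E$ and $\dim E_i\le q^{\ell-1}$. Replace each move by the path that the induction hypothesis provides. The result is a monotone path with at most $\Gamma(\rho)^\ell$ pivots.

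Consider a point on the $i$-th piece. At most $2n/q$ members of $W$ are violated by $u_{i-1}$ or by $u_i$, since both lie in $Q$. The remaining members of $W$ are satisfied by both of these vertices, so by induction the point violates at most $2(\ell-1)n/q$ of them. The total is at most $2\ell n/q$. □

**Theorem 4.4.** *Assume general position. Let $0<\varepsilon\le1$ and put $q:=\big\lceil 2\lceil\log d\rceil/\varepsilon\big\rceil$.*

*(i) Let $u$ be a vertex of $F$ and let $w$ be the optimum over $F$ of a generic objective. There is a monotone path from $u$ to $w$ with $(dq)^{O(\log q)}$ pivots, no point of which violates more than $\varepsilon n$ constraints.*

*(ii) Any two vertices $u,w$ of $\mathcal A$ are joined by a path with $(dq)^{O(\log q)}$ pivots, no point of which violates more than $\varepsilon n$ of the constraints that $u$ and $w$ both satisfy.*

*The implied constant is absolute. In particular, the number of pivots is $d^{O(\log\log d)}$ if $\varepsilon\ge(\log d)^{-O(1)}$, and $d^{o(\log d)}$ if $\varepsilon=d^{-o(1)}$.*

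*Proof.* (i) The triple $(\mathbb R^d,u,w)$ is admissible. Put $\ell:=\lceil\log d/\log q\rceil$, so that $d\le q^\ell<dq$. Since $q\ge2$, we have $\ell\le\lceil\log d\rceil$ and hence $2\ell/q\le\varepsilon$. Apply Lemma 4.3. As $\Gamma(\rho)=q^{O(\log q)}$, the number of pivots is at most
$$\Gamma(\rho)^\ell=(q^\ell)^{O(\log q)}\le(dq)^{O(\log q)}.$$

(ii) Reverse the inequalities in $B(w)$ that $u$ violates, and those in $B(u)$ that $w$ violates. This changes neither the arrangement nor any constraint that both vertices satisfied. Choose a generic objective that is maximized at $w$ over the cone now defined by $B(w)$. Then $(\mathbb R^d,u,w)$ is admissible, and we conclude as in (i). □

The arrangement method of [12] may start at any vertex of $\mathcal A$. Part (ii) shows that from any start there is a short route to $F$ on which the number of violated constraints is almost nonincreasing.

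**Corollary 4.5.** *Assume general position and $F\ne\emptyset$, and let $\varepsilon$ and $q$ be as in Theorem 4.4. From every vertex of $\mathcal A$ there is a path to a vertex of $F$ with $(dq)^{O(\log q)}$ pivots and the following property. The number of constraints violated at a vertex of the path never exceeds the number violated at an earlier vertex by more than $\varepsilon n$.*

*Proof.* Fix a vertex $w$ of $F$ and proceed in phases. A phase starts at a vertex that violates some number $\lambda$ of constraints. It follows, edge by edge, the path to $w$ given by Theorem 4.4(ii) with parameter $\varepsilon/2$. It ends at $w$, or at the first vertex that violates at most $\lambda-\varepsilon n/2$ constraints. In the latter case the next phase starts there.

There are at most $2/\varepsilon+1\le q+1$ phases, which gives the bound on the number of pivots. Every vertex of a phase except the last violates more than $\lambda-\varepsilon n/2$ constraints. No vertex of this phase or a later one violates more than $\lambda+\varepsilon n/2$. □

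### 4.4 The Range of the Tolerance

When $\varepsilon$ is polynomially small, the problem contains the diameter problem for polytopes.

**Observation 4.6.** *Let $P$ be a simple polytope with $m$ facets, let $d>\dim P\ge1$, and let $\varepsilon\le1/(m+4)$. There is a system of $n=(d+1)m+4d$ constraints in general position in $\mathbb R^d$, with two feasible vertices, such that the following holds. Every sequence of pivots that joins these vertices, through vertices violating at most $\varepsilon n$ constraints, has length at least the diameter of $P$.*

*Proof.* Write $\mathbb R^d=\mathbb R^{d_0}\times\mathbb R^{d_1}$, where $d_0=\dim P$. In the first factor, replace each facet inequality $\mathbf a_i\cdot\mathbf x\le b_i$ of $P$ by the $d+1$ copies
$$\mathbf a_i\cdot\mathbf x\le b_i+j\eta,\qquad 0\le j\le d.$$
Let $P'$ be the polytope defined by the outermost copies. By compactness we can choose $\eta>0$ so small that, whenever a point of $P'$ lies on copies of several facets, those facets have a common point in $P$.

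In the second factor take $2d$ slabs $|\mathbf g_i\cdot\mathbf y|\le1$. Choose them generically, so that any $d_1$ of the vectors $\mathbf g_i$ are linearly independent and no $d_1+1$ of the $4d$ bounding hyperplanes have a common point. The slabs intersect in a simple polytope $K$. Finally, perturb all $n$ constraints slightly to achieve general position in $\mathbb R^d$.

Call a point *low* if it violates at most $\varepsilon n$ constraints. Since $\varepsilon n<d+1$, a low point satisfies some copy of every facet inequality, and both inequalities of at least $d$ slabs. Therefore the low points lie in a bounded set that can be chosen independently of the perturbation, provided the perturbation is small.

By compactness again, the following holds for all sufficiently small perturbations. If $d$ hyperplanes meet in a low vertex, then their unperturbed versions have a common point in $P'\times\mathbb R^{d_1}$. At most $d_1$ of them can then bound slabs. The others are copies of distinct facets of $P$ with a common point, so there are at most $d_0$ of them. Hence there are exactly $d_0$, and they determine a vertex of $P$.

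This maps low vertices to vertices of $P$. A pivot exchanges one hyperplane, so its endpoints map to equal or adjacent vertices. The unperturbed feasible polytope is $P\times K$, and each of its vertices lies on exactly $d$ hyperplanes, so these vertices persist under the perturbation. Thus every vertex of $P$ is the image of a feasible vertex. Take two feasible vertices whose images realize the diameter of $P$. □

Fix $0<\gamma\le1$, and apply the observation with $d=\lceil(m+4)^{1/\gamma}\rceil$ and $\varepsilon=d^{-\gamma}$. Both $d$ and $n$ are polynomial in $m$. The largest diameter of a polytope with a given dimension and number of facets is attained by a simple polytope [11]. So a bound of $d^{o(\log d)}$ pivots for $\varepsilon=d^{-\gamma}$ would bound the diameter of every polytope with $m$ facets by $m^{o(\log m)}$. A polynomial bound would prove the polynomial Hirsch conjecture.

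## 5 Open problems

1. **A polynomial bound.** For fixed $\varepsilon$, are any two feasible vertices joined by polynomially many pivots that violate at most $\varepsilon n$ constraints? The factor $\log\log d$ in our exponent arises because each level of the recursion in Lemma 4.3 uses its own share of the permitted violations.

2. **Finding the paths.** The proof of Theorem 3.1 selects the best of possibly exponentially many blocks. Given a feasible system, can a point that violates at most $\varepsilon n$ constraints be found with $\mathrm{poly}(n)\cdot d^{O(\log\log d)}$ arithmetic operations?

3. **The number of faces.** The worst-case number of $J$-moves lies between $\Omega(r)$ and $r^{O(\log r)}$, where $r=n/J$. Since $n$ may be arbitrarily large compared with $r$, a superpolynomial lower bound in $r$ need not contradict the polynomial Hirsch conjecture. Is there such a lower bound?

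4. **Neighborhoods in the graph.** A vertex within $k$ edges of $F$ in $\mathcal G(\mathcal A)$ violates at most $k$ constraints and shares at least $d-k$ hyperplanes with a feasible vertex. Does Theorem 4.4(i) remain true if the path must stay within $\varepsilon n$ edges of $F$?
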